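# Approximation Limits of Communication-Based Decomposition Mechanisms for Decentralized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman and Zilberstein (2008) approximate decentralized MDPs by mechanisms in which agents follow local options and occasionally pay to synchronize. We study how good such a mechanism can be if it must be computed in polynomial time. We consider explicitly given processes with independent transitions, rewards in $[0,1]$, horizon $T$ and price $C$ per exchange. The hardness results assume P ≠ NP.

For general options and every fixed $C$, the better of always and never communicating is an optimal polynomial-time planner in the worst case, up to $\varepsilon T$. This holds for two agents, even when $T^\varepsilon$ expected exchanges suffice to collect almost all the reward. For an explicit library of options, we give a polynomial-time planner that matches every mechanism over the library that is charged $O(\log T\cdot\log(T+T/C))$ times more per exchange. No constant factor is possible for all team sizes, and mechanisms that fix the time of each exchange at the preceding one need a factor $\Omega(T)$. For an arbitrary predefined mapping from states to options, it is NP-hard to tell whether some communication policy collects almost all the reward or every one collects almost none.

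## 1. Introduction

Cooperating agents can remove their uncertainty about one another by exchanging their local states. When exchanges are costly, a planner must decide when they occur and what the agents do in between. Goldman and Zilberstein (2008) call a solution a *communication-based decomposition mechanism*, and they give three algorithms for finding one.

- MSBPI searches over general options, and its worst-case running time is not polynomial.
- LGO-MSBPI chooses among goal-oriented options and assigns them a fixed duration.
- The myopic-greedy algorithm times the exchanges when the options are predefined.

Their experiments include two baselines: *Ideal*, in which communication is free, and *Always Communicate*, which pays at every step. They leave open when general options are worth computing in place of goal-oriented ones.

Existing complexity results do not say how much these algorithms can be improved. General decentralized control is NEXP-hard, also with communication and also approximately (Bernstein et al., 2002; Pynadath & Tambe, 2002; Rabinovich et al., 2003), but those results allow dependent transitions and observations. With independence and no communication, exact planning is NP-complete (Goldman & Zilberstein, 2004).

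Several studies are closer to our setting. Becker et al. (2009) exhibit failures of myopic communication. Sudhakara et al. (2021) give an exact dynamic program over beliefs for essentially the model used here. Liu et al. (2026) prove NP-hardness results for jointly choosing communication and control. Bedaywi et al. (2026) bound how many more bits an efficiently computed protocol needs in a communication game. We know of no earlier tight approximation threshold for costly synchronization, and of no polylogarithmic guarantee against state-triggered exchanges.

The contribution of this paper is a limit on efficient planning for each of the three kinds of options.

| Options | Achievable in polynomial time | Not achievable unless P = NP |
|---|---|---|
| General, fixed $C$ | loss $\min(C,1)\,T$ | loss $(\min(C,1)-\varepsilon)T$ |
| General | overhead $T$ | overhead $T^{1-\varepsilon}$ |
| Explicit library, $n$ agents | overhead $O(\log T\log(T+T/C))$ | constant overhead below $n/2-1$ (fixed $n\ge4$) |
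| Predefined mapping | reward $0$ | reward $\varepsilon T$ when $(1-\varepsilon)T$ is possible |

*Loss* is measured from the optimal mechanism. *Overhead* is the factor by which a competitor's price must be raised for the planner to match it.

Section 2 presents the model. Sections 3, 4 and 5 treat general, restricted and predefined options. Section 6 discusses the scope of the results.

## 2. The Dec-MDP Model

**Definition 1 (Process).** There are $n$ agents. Agent $i$ observes and controls its own MDP $(S_i,A_i,P_i)$, and the MDPs make their transitions independently. The team has a known initial state, a joint reward $r(s,a)\in[0,1]$, a horizon $T\ge2$ and a price $C>0$. At each time $t=0,\dots,T-1$, every agent sees its local state and, if $t\geq1$, may request an exchange. If any agent does, all learn the global state and the team pays $C$ once. The agents then act.

As in the value equation of LGO-MSBPI, an exchange takes no time. The input consists of tables of rationals, with $T$ in unary, so the global state space is explicit. Local states may contain a clock.

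For a joint policy $\pi$, let $R(\pi)$ be its expected total reward. Let $N(\pi)\in[1,T]$ be its expected number of synchronizations, counting the start as one. Its value is
$$J_C(\pi)=R(\pi)-C\,N(\pi).$$
Counting the start shifts all values by the same constant.

**Definition 2 (Mechanism).** An *option* for agent $i$ maps its local state and the time to an action. At each synchronization, a *mechanism* uses the time and global state to give each agent an option and a local rule for requesting the next exchange. A *planner* outputs a mechanism as a table, with rules that depend on the local state and time.

The value of such a table is computable in polynomial time by backward induction. We write OPT for the best value of a mechanism, and Ideal for the best reward with free communication. Always Communicate has value $\text{Ideal}-CT$.

**Definition 3 (Overhead).** A planner has *overhead* $K\geq 1$ against a class of mechanisms if its output $\hat\pi$ satisfies $J_C(\hat\pi)\ge J_{KC}(\pi)$ for every $\pi$ in the class.

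This implies $\text{Ideal}-J_C(\hat\pi)\le K(\text{Ideal}-J_C(\pi))$. Always Communicate has overhead $T$ against all mechanisms.

## 3. Mechanisms with General Options

If $\text{OPT}\ge\alpha T$, the better of always and never communicating has value at least $(\alpha-C)^+T-C$. We show that this guarantee cannot be improved by a constant fraction of $T$.

The natural starting point is a two-prover game. However, independent transitions give the agents independent questions, and such games can be approximated additively in quasi-polynomial time (Aaronson et al., 2014). We get around this with a lottery. After the agents answer, a private coin decides whether the answers matter. Rare exchanges let the agents keep the winning answers, which then pay for a long time. An exchange that helps them *choose* an answer must be bought before the coin is seen.

### 3.1 A Two-Prover Game

We use two published results.

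- For some $c>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment falsifies at least a fraction $c$ of the clauses. This holds when each clause has three distinct variables and each variable occurs in exactly five clauses (Feige, 1998).
- If a two-prover game has value at most $1-\gamma$, the value of its $q$-fold parallel repetition decreases exponentially in $q$. The rate depends only on $\gamma$ and the number of answers (Raz, 1998).

The next lemma adds independent questions before repeating, a standard device (cf. Feige & Kilian, 2000). Expectations are over independent uniform $u\in U_1$ and $v\in U_2$.

**Lemma 1.** *Fix $\delta$ with $1/\delta$ a positive integer. From a formula as above, one can construct in polynomial time question sets $U_1,U_2$, label sets of constant size, a predicate $Q(u,v,a,b)$ and a polynomially bounded function $f(u,v)\ge0$. Here $\mathbb E f=1$, and $Df$ is integer-valued for a constant integer $D$. Moreover:*

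1. *$\mathbb E[f\,1_X(u)1_Y(v)]\ge\Pr(X)\Pr(Y)-\delta$ for all $X\subseteq U_1$ and $Y\subseteq U_2$.*
2. *Every pair $(u,v)$ has a pair of labels accepted by $Q$.*
3. *In the satisfiable case, some labelings $a(u),b(v)$ are accepted on every pair. In the other case, all labelings have $\mathbb E[fQ]\le\delta$.*

**Proof.** Let the formula have $\nu$ variables. In the base game, $u$ is a clause and $a$ is one of its satisfying assignments, while $v$ is a variable and $b$ is a bit. The predicate rejects only if $v$ occurs in $u$ and the labels disagree on it. Relative to the uniform distribution, the questions have density
$$f_0(u,v)=1-\delta+\delta\,\tfrac{\nu}{3}\,1[v\in u].$$
All row and column averages of $f_0$ equal 1. A satisfying assignment is accepted on every pair. In the other case the value is at most $1-\delta c/3$.

Repeat the game a constant number $q$ of times, so that this value drops to at most $\delta$. Put $f=f_0^{\otimes q}$ and $D=(3/\delta)^q$. Items 2 and 3 follow.

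The operator $g\mapsto\mathbb E_v[f_0(\cdot,v)g(v)]$ preserves constants and means. On mean-zero functions it is $\delta$ times an averaging operator. Hence all its singular values after the first are at most $\delta$, and the same holds for its tensor power. Applying this to the mean-zero parts of $1_X$ and $1_Y$ gives item 1. □

### 3.2 The Lower Bound

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following two-agent processes.*

- *Yes: some mechanism has $R\ge(1-\varepsilon)T$ and $N\le T^\varepsilon$.*
- *No: every joint policy has $R\le\varepsilon T+N$, even if it uses full histories and shared coins.*

*In both cases $\mathrm{Ideal}\ge(1-\varepsilon)T$, and $T$ may be assumed to exceed any given constant.*

**Proof.** Apply Lemma 1 with $\delta\le\varepsilon/2$. Fix an integer $\kappa$ with $2/\kappa+1/\sqrt\kappa\le\varepsilon$. Put $W=\kappa m$ and $T=\kappa^2m$, where the integer $m\ge\max f$ is polynomially bounded and large enough that $1+\kappa^2\max f\le T^\varepsilon$.

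*The process.* At each time $t\ge1$, the agents receive fresh uniform questions $u_t,v_t$ and choose labels $a_t,b_t$. In the following transition, agent 1 draws $z_t$ uniformly from $\{1,\dots,mD\}$.

At time $t+1$, the agents hold the *tickets* $(t,u_t,a_t,z_t)$ and $(t,v_t,b_t)$, respectively. As part of its action at that time, each agent either discards its ticket or appends it to a private queue. A queue holds $\kappa$ tickets and evicts the oldest when full.

Time $t$ is *winning* if $Q(u_t,v_t,a_t,b_t)=1$ and $z_t\le Df(u_t,v_t)$. The reward at time $t$ is $1/\kappa$ times the number of winning times in $[t-W-1,t-2]$ for which both tickets are in the queues.

The reward is a function of the global state and lies in $[0,1]$. The transitions are independent. Since $\kappa$ is constant, there are polynomially many states.

*Yes case.* The agents use the labelings from item 3. Each time is then winning with probability $1/m$, independently.

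Agent 1 requests an exchange at time $t+1$ exactly when $z_t\le D\max f$. After an exchange, both agents keep their tickets if time $t$ was winning. All other tickets are discarded. Thus $N\le1+T\max f/m\le T^\varepsilon$, and the queues always contain the $\kappa$ most recent winners.

For $t\ge W+2$, the reward is therefore $\min(1,Z/\kappa)$, where $Z$ is binomial with mean $\kappa$ and variance at most $\kappa$. Its expectation is at least $1-1/\sqrt\kappa$. Hence
$$R\ge(1-2/\kappa)(1-1/\sqrt\kappa)T\ge(1-\varepsilon)T.$$
By item 2, agents that communicate freely obtain the same reward for every formula.

*No case.* Fix a policy and a time $t\ge1$. Condition on the agents' coins and on everything drawn up to time $t$ except $u_t,v_t$. Agent 1 is then silent at time $t$ for $u_t$ in some set $X$, and agent 2 for $v_t$ in some set $Y$. On $X\times Y$, each label depends only on the agent's own question. By items 3 and 1, the conditional probability that $t$ is winning is at most
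$$\frac{\delta+\mathbb E[f(1-1_X1_Y)]}{m}\le\frac{2\delta+1-\Pr(X)\Pr(Y)}{m}.$$
The quantity $1-\Pr(X)\Pr(Y)$ is the conditional probability of an exchange at time $t$. A winning time contributes at most $W/\kappa=m$ to the total reward. Summing over $t$ gives $R\le2\delta T+N$. □

The construction does not involve the price, so it applies to every fixed price.

**Corollary 1.** *Assume P ≠ NP, and fix rationals $C>0$ and $\alpha,\varepsilon\in(0,1]$. No polynomial-time planner attains value $((\alpha-C)^++\varepsilon)T$ on all two-agent processes with $\mathrm{OPT}\ge(\alpha-\varepsilon)T$. At price 1, none has overhead $T^{1-\varepsilon}$ against all mechanisms.*

**Proof.** Apply Theorem 1 with $\eta=\varepsilon/4$ and multiply the rewards by $\alpha$. In the Yes case,
$$\text{OPT}\ge\alpha(1-\eta)T-CT^\eta\ge(\alpha-\varepsilon)T$$
for large $T$. In the No case, every value is at most
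$$\eta T+(\alpha-C)N\le((\alpha-C)^++\eta)T.$$
Evaluating the planner's output would separate the two cases.

For the second claim, take $\alpha=C=1$. In the Yes case the output would have value at least $(1-\eta)T-T^{1-\varepsilon+\eta}$, which exceeds $\eta T$ for large $T$. □

Theorem 1 also bears on the question of when general options are beneficial. Fix any polynomial-time planner, such as LGO-MSBPI. Let $B$ be the best value among its output, Always Communicate and a fixed silent policy. Then $0\le\text{OPT}-B\le\min(C,1)T$. Even the two ends of this range are hard to tell apart.

**Corollary 2.** *Fix $C>0$ and $0<\varepsilon<\min(C,1)/2$. Unless P = NP, no polynomial-time test distinguishes $\mathrm{OPT}-B\le\varepsilon T$ from $\mathrm{OPT}-B\ge(\min(C,1)-\varepsilon)T$.*

**Proof.** Use the instances above with $\alpha=1$, and put $\theta=(1-C)^+$. The bound on Ideal gives $B\ge(\theta-\eta)T-C$.

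In the No case, $\text{OPT}\le(\theta+\eta)T$, so the first alternative holds. In the Yes case, either $B>(\theta+\eta)T$, which already identifies the case, or
$$\text{OPT}-B\ge(1-\theta-2\eta)T-CT^\eta.$$
For large $T$ this gives the second alternative. □

## 4. Mechanisms with Restricted Options

We now suppose that the input includes a *library* $\mathcal L$, an explicit list of option tuples $o=(o_1,\dots,o_n)$. The tuples of goal-oriented options are one example.

**Definition 4 (Plan).** A *plan* from time $t$ and state $s$ consists of a tuple $o\in\mathcal L$, a deadline $d\in(t,T]$ and stopping times $\tau_i\in\{t+1,\dots,d\}$. Each $\tau_i$ uses only agent $i$'s trajectory under $o_i$ and its private coins. The plan has *length* $d-t$. It ends at $\hat\tau=\min_i\tau_i$, with an exchange if $\hat\tau<T$. Its *interrupt probability* is $p(\tau)=\Pr(\hat\tau<d)$. An *$\mathcal L$-mechanism* selects a plan at every synchronization.

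For the analysis, we let all trajectories continue under $o$ until time $d$. The times $\tau_i$ are then independent.

### 4.1 Fixed Durations

LGO-MSBPI uses only plans with $p=0$. The advantage of event-triggered over periodic sampling is familiar in control (Åström & Bernhardsson, 2002). Here it can be linear in $T$.

**Lemma 2.** *For $T\ge3$, a planner that uses only plans with $p=0$ has worst-case overhead at least $(T-2)/8$ against $\mathcal L$-mechanisms.*

**Proof.** Let $C=2$. Agent 1 has an alarm that rings once, with probability $2/T$ at each step, and it records the time. Agent 2 may press a button once, and it also records the time. The reward is 1 whenever both records exist and agree. The library lets agent 2 wait or press.

Interrupting at the alarm gives $R\ge T/2-1$ and $N\le2$. During a plan with $p=0$ that starts before the alarm, at most one alarm time leads to agreement: the time at which agent 2 would press during the plan or, failing that, the deadline. Such mechanisms therefore have $R\le T\cdot(2/T)N$, so $J_2\le0$. Overhead $K$ requires $T/2-1-4K\le0$. □

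### 4.2 Backups with Growing Interrupt Budgets

The algorithm in Figure 1 adds interrupts gradually. It uses single-agent best responses, as in Nair et al. (2003), but limits the probability of an interrupt. Put
$$\ell_0=\lceil\log_2T\rceil,\qquad \ell=\lceil\log_2(T\max(1,1/C))\rceil,\qquad \Gamma=12\ell,\qquad \delta=\frac1{n\Gamma}.$$
Given values $V$ for later times, the backed-up value of a plan is
$$G(\tau)=\mathbb E\Big[\sum_{t\le k<\hat\tau}r_k+V(\hat\tau,s_{\hat\tau})\Big].$$

> 1. **Initialization.** Set $V(T,\cdot)=0$.
> 2. **Backup.** For $t=T-1,\dots,0$ and every state $s$, perform steps (a)–(c) for each $o\in\mathcal L$ and each deadline $d$. Then perform step (d).
>    - (a) **Set-up.** Set $\sigma_i\equiv d$ and $q_i=0$ for all $i$.
>    - (b) **Growth.** Repeat $3n\ell$ times. For each $i$, maximize $G$ over $\sigma_i$ subject to $\Pr(\sigma_i<d)\le q_i+\delta$, keeping the other rules fixed. Adopt the best of these $n$ changes, and add $\delta$ to that agent's $q_i$.
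>    - (c) **Derandomization.** Replace each $\sigma_i$ in turn by a deterministic best response, with no budget.
>    - (d) **Selection.** Assign to $(t,s)$ the best plan $\sigma$ found, and set $V(t,s)=G(\sigma)-C$.
>
> *Figure 1: Multi-step backups with growing interrupt budgets.*

For a fixed tuple $o$, define
$$h_k(s)=r(s,o(s,k))+\mathbb E[V(k+1,s_{k+1})\mid s_k=s]-V(k,s).$$
We abbreviate $h_k(s_k)$ to $h_k$. By telescoping, the *surplus* of a plan is
$$F(\tau):=G(\tau)-V(t,s)=\mathbb E\sum_{t\le k<\hat\tau}h_k. \tag{1}$$

**Lemma 3.** *The algorithm runs in polynomial time, and $V$ is the value at price $C$ of the mechanism it returns. Every plan satisfies $-C\le G\le T$. Every plan held by the algorithm satisfies $F\le C$.*

**Proof.** Let $x_i(k,u)$ be the probability that $\sigma_i>k$ and agent $i$ is in state $u$ at time $k$. By (1) and independence, $G$ equals a constant plus
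$$\sum_{t<k<d}\ \sum_{s'} h_k(s')\prod_i x_i(k,s'_i).$$
This involves only values of $V$ that have already been computed.

The vector $x_i(t,\cdot)$ is a point mass, and every stopping rule satisfies
$$0\le x_i(k+1,u')\le\sum_u x_i(k,u)P_i(u'\mid u,o_i(u,k)).$$
Conversely, any solution is realized by continuing with probability equal to the ratio of the middle term to the right one. The budget constraint is $\sum_u x_i(d-1,u)\ge1-q_i-\delta$.

Step (b) is therefore a linear program. Its constraints involve neither $V$ nor the other agents' rules, so its vertex solutions have polynomial size. Step (c) is ordinary optimal stopping.

Backward induction shows that $V$ is the value of the returned deterministic mechanism. In particular, its entries have polynomial size and $V(t,s)\le T-t$.

Steps (b) and (c) never decrease $G$, so step (d) gives $F\le C$ for every plan held. The initial plan with $d=T$ gives $V\ge-C$. The bounds on $G$ follow. □

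### 4.3 Analysis of the Algorithm

We must bound the surplus of *all* plans. The terms $h_k$ can have either sign, so interrupts need not have diminishing returns. We show that a bound on the surplus gives approximately diminishing returns, which in turn lets us improve the bound.

For $B,\lambda\ge0$, say that a length $\Lambda$ is *$(B,\lambda)$-bounded* if every plan of length at most $\Lambda$ satisfies $F(\tau)\le B+\lambda p(\tau)$.

**Lemma 4.** *Suppose that $\Lambda$ is $(B,\lambda)$-bounded. Let $\tau$ be a plan, and let $\rho\ge\max(t,d-\Lambda)$ be a stopping time that may use all trajectories and coins. Then*
$$\mathbb E\sum_{\rho\le k<\hat\tau}h_k\le B\Pr(\rho<\hat\tau)+\lambda\Pr(\rho<\hat\tau<d). \tag{2}$$
*Consequently, $2\Lambda$ is $(2B,\lambda)$-bounded.*

**Proof.** Condition on all coins and on the trajectories up to $\rho$, with $\rho<\hat\tau$. Each $\tau_i$ is now a stopping time of agent $i$'s future trajectory. Together they form a plan from $(\rho,s_\rho)$ of length at most $\Lambda$. Averaging the bound for this plan gives (2).

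For the last claim, split a plan longer than $\Lambda$ at $\rho=t+\Lambda$. The first part has surplus at most $B+\lambda\Pr(\hat\tau<\rho)$, and (2) bounds the second. □

**Lemma 5.** *Suppose that $\Lambda$ is $(B,\lambda)$-bounded. Let $\sigma,\tau$ be plans of length at most $\Lambda$ with the same start, options and deadline. Obtain $\sigma^i$ from $\sigma$ by replacing $\sigma_i$ with $\min(\sigma_i,\tau_i)$. Put $p_i=\Pr(\tau_i<d)$. Then*
$$\sum_i\big(F(\sigma^i)-F(\sigma)\big)\ge F(\tau)-\lambda p(\tau)-F(\sigma)-Bp(\sigma)-\frac{B+\lambda}{2}\Big(\sum_ip_i\Big)^2.$$

**Proof.** Let $\sigma\wedge\tau$ be the componentwise minimum. Inequality (2) with $\rho=\hat\sigma$ gives
$$F(\tau)-F(\sigma\wedge\tau)\le Bp(\sigma)+\lambda p(\tau). \tag{3}$$

Let $Z_k$ count the agents with $\tau_i\le k$, and let $\rho_j$ be the $j$th smallest of the $\tau_i$. By (1),
$$F(\sigma\wedge\tau)-F(\sigma)-\sum_i\big(F(\sigma^i)-F(\sigma)\big)=\mathbb E\sum_{t\le k<\hat\sigma}(Z_k-1)^+h_k=\sum_{j=2}^n\mathbb E\sum_{\rho_j\le k<\hat\sigma}h_k.$$
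By (2), the right side is at most
$$(B+\lambda)\sum_{j\ge2}\Pr(\rho_j<d)=(B+\lambda)\,\mathbb E(Z_{d-1}-1)^+.$$
Independence gives
$$\mathbb E(Z_{d-1}-1)^+\le\mathbb E\binom{Z_{d-1}}2\le\frac12\Big(\sum_ip_i\Big)^2.$$
Combining this with (3) proves the lemma. □

**Theorem 2.** *For any number of agents and any explicit library, the polynomial-time algorithm in Figure 1 has overhead*
$$K=4+48\,\ell_0\ell=O(\log T\cdot\log(T+T/C))$$
*against all $\mathcal L$-mechanisms.*

**Proof.** Put $\beta=4C$ and $\lambda_j=j\Gamma\beta$. We prove by induction that $2^j$ is $(\beta,\lambda_j)$-bounded for $0\le j\le\ell_0$. The algorithm holds every plan of length one, so Lemma 3 gives the case $j=0$.

Assume the claim for some $j<\ell_0$. By Lemma 4, $2^{j+1}$ is $(2\beta,\lambda_j)$-bounded. Suppose that a plan $\tau$ violates the claim for $j+1$, and write $p=p(\tau)$. Then
$$\beta+\Gamma\beta p<F(\tau)-\lambda_jp\le2\beta. \tag{4}$$

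*The plan $\tau$ rarely interrupts.* Inequality (4) gives $p<1/\Gamma$. Since $1-p=\prod_i(1-p_i)$, we have $\sum_ip_i\le-\ln(1-p)\le2p$. Therefore
$$\frac{2\beta+\lambda_j}{2}\Big(\sum_ip_i\Big)^2\le2\beta(2+j\Gamma)p^2\le2\beta(2/\Gamma+j)p\le\Gamma\beta p. \tag{5}$$

*Each growth step makes progress.* Consider step (b) for the start, options and deadline of $\tau$. The budgets sum to at most $3n\ell\delta=1/4$, so the current plan $\sigma$ always has $p(\sigma)\le1/4$. Put $g_i=F(\sigma^i)-F(\sigma)$ and $\Delta=2C-F(\sigma)$. Lemma 5, together with (4) and (5), gives
$$\sum_ig_i\ge\beta-\beta/2-F(\sigma)=\Delta.$$
By Lemma 3, $\Delta\ge C$ throughout step (b).

Let $w_i=\max(p_i,\delta)$. Then $\sum_iw_i\le3/\Gamma=3n\delta$, so some agent has $g_i/w_i\ge\Delta/(3n\delta)$. Let that agent use $\min(\sigma_i,\tau_i)$ with probability $\delta/w_i$, and $\sigma_i$ otherwise. This rule respects the budget $q_i+\delta$ and raises $F$ by at least $\Delta/(3n)$. The algorithm does at least as well.

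*The progress is too large.* As in the usual greedy analysis (Nemhauser et al., 1978), each step multiplies $\Delta$ by at most $1-1/(3n)$. Initially, Lemma 3 and (4) give
$$F(\sigma)\ge F(\tau)-(T+C)>3C-T,$$
so $\Delta<T$. After $3n\ell$ steps, $\Delta<Te^{-\ell}<C$. This contradiction completes the induction.

It follows that every plan has $F\le\beta+\lambda_{\ell_0}=KC$, that is, $G(\tau)-KC\le V(t,s)$. By backward induction, the value of any $\mathcal L$-mechanism at price $KC$ is at most $V$. By Lemma 3, $V$ is the algorithm's value at price $C$. □

### 4.4 A Lower Bound for Larger Teams

The overhead in Theorem 2 does not depend on $n$. We show that it cannot be replaced by an absolute constant.

We use the following result of Sachdeva and Saket (2011). For fixed $n\ge4$ and $\varepsilon>0$, the minimum size of a vertex cover of an $n$-partite $n$-uniform hypergraph is NP-hard to approximate within $n/2-1+1/(2n)-\varepsilon$. The polynomially bounded vertex weights in their construction can be removed by copying vertices.

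**Theorem 3.** *Fix $n\ge4$ and a constant $K<n/2-1$. Unless P = NP, no polynomial-time planner for $n$ agents has overhead $K$ against $\mathcal L$-mechanisms, when the price is part of the input.*

**Proof.** Take a hypergraph with $m$ vertices and minimum cover size $k\ge1$. Fix a small $\eta\le 1/2$ with $1/\eta$ an integer. Put $\theta=\eta/m$, $C=\theta^n$ and $T=1+m/\eta^2$.

All agents start blank. At each later time, agent $i$ freshly draws each vertex of part $i$ with probability $\theta$, and is otherwise blank. Agent 1 may raise a flag. The reward is 1 if the flag correctly indicates whether the global state is a hyperedge, and 0 otherwise. The library contains "never flag" and, for each $t$, "flag only at time $t$."

Interrupting on the vertices of a minimum cover gives $R=T$ and $N\le1+(T-1)\theta k$.

Now take any policy and any time $t\ge1$, and condition on the past and the coins. There are three cases.

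- Some agent interrupts when blank. An exchange then has probability at least $1-\eta$.
- No agent interrupts when blank, and the interrupting vertices form a cover. An exchange then has probability at least $(1-\eta)\theta k$.
- Otherwise some hyperedge $e$ is silent. Agent 1 cannot distinguish $e$ from the state in which it holds its vertex of $e$ and all others are blank. It errs with probability at least $\theta^n=C$.

In each case the expected loss at this step is at least $C(1-\eta)\theta k$. A planner with overhead $K$ therefore satisfies
$$(1-\eta)k\le\frac{T-J_C(\hat\pi)}{C(T-1)\theta}\le K(k+\eta).$$
This approximates $k$ within $K(1+\eta)/(1-\eta)$, which is below $n/2-1$ for small $\eta$. □

## 5. Mechanisms with Predefined Options

In the third setting, the input specifies which options must follow a synchronization at each time and state. Only the communication policy is chosen. An exchange may now force a harmful change of behavior, and this rules out any useful approximation.

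**Theorem 4.** *For every fixed $\varepsilon\in(0,1)$, given a two-agent process and a predefined mapping, it is NP-hard to distinguish the following cases.*

- *Yes: some communication policy has $R\ge(1-\varepsilon)T$ and $N\le T^\varepsilon$.*
- *No: every communication policy has $R\le\varepsilon T$.*

**Proof.** For every constant $g>1$, it is NP-hard to distinguish set systems with a cover of size at most $k$ from those whose minimum cover has size at least $gk$ (Bellare et al., 1993). By duplication, assume that there are $m$ elements and $m$ sets $B_1,\dots,B_m$, with $m$ large and $k\le m$. Every element lies in some set.

*The process.* After an initial idle step, there are $H=\lceil\varepsilon m^3/(4k)\rceil$ rounds. Each round has steps $0,\dots,m$. For each round, agent 1 draws a uniform element $x$ and agent 2 draws a uniform index $y$.

Agent 1 begins each round *open*, unless it is already *dead*. While it is open, it has three actions.

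- *Quit* makes it dead.
- *Clear* makes it safe for the rest of the round. At step 0, this action instead makes it dead with probability $1/m^2$.
- *Wait* leaves it open, except at step $m$, where it makes it dead.

Actions have no other effects. After the last round, the team earns 1 per step if agent 1 is not dead. There is no other reward. Choose a polynomially bounded $T$ with $1+H(m+1)\le\min(T^\varepsilon,\varepsilon T/2)$.

*The mapping.* After an exchange at an open step $j$, agent 1 clears if $j=0$, or if $x\in B_j$ and $y\ne j$. Otherwise it quits. In all other situations it waits. Thus the first exchange decides the round, and a round without an exchange is fatal.

*Yes case.* Fix a cover of size at most $k$. Agent 2 interrupts at step 0 if $B_y$ is in the cover. If it does not, agent 1 interrupts at the index of a cover set containing $x$. This index differs from $y$, so agent 1 clears.

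The probability of death in a round is at most $k/m^3$. Over all rounds it is at most $\varepsilon/4+1/m^2\le\varepsilon/2$. Hence $R\ge(1-\varepsilon)T$, and $N\le H+1\le T^\varepsilon$.

*No case.* Condition on the coins and on the history before a round that agent 1 begins open. Let $a(x),b(y)\in\{0,\dots,m,\infty\}$ be the steps at which the agents would first interrupt. Call $(x,y)$ *fatal* if it leads to certain death. If some pair is fatal, or if $b\equiv0$, the probability of death is at least $1/m^2$.

Otherwise, put $X=\{x:a(x)=0\}$ and $Y=\{y:b(y)=0\}$. Let $y^*$ minimize $b$ outside $Y$, and put $j^*=b(y^*)$. Take any $x\notin X$ and let $j=\min(a(x),j^*)$. Since $(x,y^*)$ is not fatal, $j$ is finite and $x\in B_j$. If $j<j^*$, then $j\in Y$, because otherwise $b(j)>j$ and the pair $(x,j)$ would be fatal.

We therefore obtain a cover from the sets indexed by $Y$, the set $B_{j^*}$ if $j^*$ is finite, and one set for each element of $X$. So $|X|+|Y|+1\ge gk$. An exchange at step 0 then has probability at least $(g-1)k/(2m)$.

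Since $gk\le m$, the probability of death in the round is at least $(g-1)k/(2m^3)$ in every case. The probability of surviving all rounds is at most $e^{-(g-1)\varepsilon/8}$. This is at most $\varepsilon$ for a large enough constant $g$. □

There is a way around this result. One can collect the predefined options into a library and apply Theorem 2. The resulting mechanism competes, with polylogarithmic overhead, against every communication policy for the predefined mapping. It escapes Theorem 4 because it is free to depart from that mapping.

## 6. Discussion

The three settings of Goldman and Zilberstein (2008) have very different limits. With general options and a fixed price, the trivial baselines already give the best worst-case guarantee available in polynomial time, up to $\varepsilon T$, unless P = NP. With an explicit library, state-triggered interrupts reduce the overhead from linear to polylogarithmic whenever $1/C$ is polynomial in $T$. With predefined options, the planner needs the freedom to choose among them again after each exchange.

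The lower bounds are worst-case statements. They use long horizons and general joint rewards, and the mapping in Theorem 4 is adversarial. They do not exclude better guarantees for structured domains such as Meeting under Uncertainty. The algorithm is polynomial in the global state space, which can be exponential in the number of agents, and we have not optimized its constants. Whether two agents with an explicit library admit constant overhead remains open.
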